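# Which Frequencies Suffice? Universality and Its Cost for Sinusoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A periodic sinusoidal network with frozen integer input frequencies produces all their integer combinations. This does not mean that it can set their amplitudes independently. We determine when it can, and at what price. The input layer is universal exactly when, at every point, the neurons that are not at a peak have frequencies generating $\mathbb Z^d$. In that case every bandlimited signal can be fitted to any accuracy with bounded output weights, however tightly the hidden weights are clamped. Otherwise, for a typical bandlimited signal, a small root-mean-square error $\varepsilon$ is either unreachable or needs output weights of size $\exp\Theta(\varepsilon^{-2/\lambda}\log\frac1\varepsilon)$, where $\lambda$ is an explicit integer. We also classify the frequency lists that are universal with trained shifts. There is one exceptional family, which is universal for grayscale images but not for color. Finally, random integer frequencies become universal at a sharp threshold of about $4.403\,d$ neurons.

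## 1. Introduction

Sinusoidal multilayer perceptrons (MLPs) are widely used as implicit representations of images and other signals [1]. TUNER, due to Novello, Aldana, Araujo and Velho [2], makes them periodic by freezing integer input frequencies, and controls their spectrum by clamping the hidden weights. Its authors show that the output frequencies are integer combinations of the input ones. They therefore include $(1,0)$ and $(0,1)$ among the inputs, so that every frequency is generated and no sub-period occurs.

However, all the generated amplitudes depend on the same weights. We ask: **which frozen input layers let the network approximate every signal, and how large must its weights become?**

Generating every frequency turns out to be insufficient. The repaired layer in Figure 3 of [2], made of odd frequencies together with $(1,0)$ and $(0,1)$, is a counterexample. Over a full period, no network built on it approximates the color image $(\cos x_1,\sin x_1,0)$ uniformly better than the zero image does. Our contributions are:

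- A criterion for universality (Theorem 1), and the sharp growth of the output weights for every choice of integer frequencies and shifts (Theorem 2).
- A complete classification when the shifts are trained. The answer depends on the number of output channels (Theorem 3).
- A sharp threshold for the number of uniformly sampled integer frequencies (Theorem 4).

## 2. Related works

**Spectra of sinusoidal networks.** Yüce et al. [3] and Novello et al. [2] describe the frequencies created by composing layers. The latter also bound their amplitudes and analyze sub-periods. Our ghost periods extend that analysis.

**Universality with periodic features.** Injectivity of a feature map is the standard condition for preserving universality [4]. The closest work is by Abdo et al. [5]. They prove that a sine and a cosine per coordinate suffice. They also prove that the features $\sin kx_i$, $1\le k\le N$, with $N\ge2$, give density in $L^p$ but not uniform density. These are qualitative results for two families. We treat all integer layers and determine the cost of the gap between the two kinds of density.

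**Lissajous geometry.** The image of an input layer generalizes Lissajous curves and knots [6]. Mascarin and Telen [7] compute the degree of its complexification and, for generic shifts, the size of a generic fiber. Mascarin [8] describes its singularities through self-intersections indexed by sign changes. Our elementary Lemma 1 is of the same kind. Its splitting of the neurons into two groups also parallels the complement property in phase retrieval [9]. To our knowledge, Theorems 2–4 have no counterpart in these works.

**Random features.** With generic real frequencies, $2d+1$ sinusoids separate the points of $\mathbb R^d$ [10]. For integer frequencies, our constant comes instead from the Gilbert–Varshamov distance of random binary codes [11]. To exclude the large primes we use Odlyzko's subspace bound [12] and adapt the prime-tracking idea of Nguyen and Paquette [13].

## 3. Sinusoidal MLPs and their folds

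Let $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, with normalized measure. Frequencies $\omega_1,\dots,\omega_m\in\mathbb Z^d$, the rows of a matrix $\omega$, and shifts $\varphi\in\mathbb R^m$ define the input layer $D(x)=\sin(\omega x+\varphi)$. Fix any clamp $c>0$. A *network* is a function

$$f(x)=C_0+\sum_{i=1}^n C_i\sin\big(W_i\cdot D(x)+b_i\big),\qquad |W_{ij}|\le c,$$

of arbitrary width $n$. Its *cost* is $\sum_{i\ge1}|C_i|$. For a signal $F$, let $R_F(\varepsilon)$ be the infimum of the costs of networks with $\|f-F\|_2\le\varepsilon$.

Neuron $j$ *peaks* at $z$ if $|D_j(z)|=1$. For a set $S$ of input neurons, write $\omega_S$ for their frequencies and $S^c$ for the other neurons.

**Definition.** A set $S$, possibly empty, is a *fold* if its neurons peak at a common point and $\omega_{S^c}$ does not generate the group $\mathbb Z^d$. Its *order* is

$$\lambda(S)=\dim\big(\operatorname{span}\omega_S\cap\operatorname{span}\omega_{S^c}\big).$$

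If folds exist, $\lambda$ denotes their least order.

The function $\lambda(S)$ is Tutte's connectivity function for the matroid of the frequencies. All proofs are in the supplementary material.

**Theorem 1.** *The following are equivalent.*

1. *The networks are dense in $C(\mathbb T^d)$.*
2. *$D$ is injective on $\mathbb T^d$.*
3. *There is no fold. That is, at every point the frequencies of the non-peaking neurons generate $\mathbb Z^d$.*
4. *Every trigonometric polynomial is a polynomial in $D_1,\dots,D_m$.*

We call such a layer *universal*. A fold may affect only finitely many points, so one might expect it to be harmless for the mean-square error. Our main result shows otherwise.

**Theorem 2.** *Let $F$ be a real trigonometric polynomial.*

*(a) If there is no fold, then $\sup_{\varepsilon>0}R_F(\varepsilon)<\infty$. Indeed, $F$ is a uniform limit of networks of bounded cost.*

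*If there is a fold, there are points $x_0\neq y_0$, depending only on $D$, such that the following hold for small $\varepsilon$.*

*(b) If $\lambda\ge1$ and $F(x_0)\ne F(y_0)$, then*

$$\log R_F(\varepsilon)=\Theta\big(\varepsilon^{-2/\lambda}\log(1/\varepsilon)\big).$$

*The upper bound holds for every $F$.*

*(c) If $\lambda=0$ and $F(x_0)\neq F(y_0)$, then $R_F(\varepsilon)=\infty$.*

*The constants depend on $D$, $F$ and $c$.*

The condition $F(x_0)\ne F(y_0)$ holds for almost every signal of any given degree $\ge1$. It also holds for at least one of the lowest harmonics $\cos x_i,\sin x_i$. If the individual output weights are bounded, (b) forces exponential width.

## 4. Initialization and trained shifts

### 4.1. Ghost periods

For $u\in\mathbb T^d$, let $S(u)=\{j:\omega_j\cdot u\notin2\pi\mathbb Z\}$. A nonzero $u$ is a sub-period when $S(u)$ is empty. We call a nonzero $u$ a *ghost period* when the list $\omega_{S(u)}$ is linearly independent. Sub-periods are a special case.

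Neurons with independent frequencies always have a common peak. Call $\varphi$ *generic* if no other set of neurons has one. An integer relation $\sum n_j\omega_j=0$ among neurons with a common peak forces $\sum n_j(\varphi_j-\pi/2)\in\pi\mathbb Z$, so almost every $\varphi$ is generic.

Integer vectors fail to generate $\mathbb Z^d$ exactly when they all annihilate some nonzero $u\in\mathbb T^d$. Hence Theorem 1 gives the following.

**Corollary.** *With generic shifts, $D$ is universal if and only if $\omega$ has no ghost period. If $\omega$ has one, no fixed choice of shifts is universal.*

This suggests a simple rule: **include each coordinate frequency twice**. Every $S(u)$ with $u\ne0$ then contains two equal frequencies, so there is no ghost period.

### 4.2. Training the shifts

Trained shifts may depend on the signal. They can then move a fold to a place where the signal already takes equal values. We now allow $q$ output channels, so that $C_i\in\mathbb R^q$.

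**Theorem 3.** *Fix $\omega$. The networks with arbitrary shifts are dense in $C(\mathbb T^d,\mathbb R^q)$ if and only if one of the following holds.*

*(a) There is no ghost period.*

*(b) $q=1$, $d\le2$, there is exactly one ghost period $u$, and $\omega_{S(u)}$ is a basis of $\mathbb Z^d$.*

In case (b), suitable shifts exist by an argument of Borsuk–Ulam type.

### 4.3. Random frequencies

Let $m_*(d)$ be the least $m\ge2d$ with $\binom md\le2^{m-d}$. By Stirling's formula, $m_*(d)/d\to\gamma=4.403\ldots$, the root in $(2,\infty)$ of $\gamma^\gamma=(2\gamma-2)^{\gamma-1}$.

**Theorem 4.** *Let the entries of $\omega$ be independent and uniform in $\{-B,\dots,B\}$, where $1\le B\le2^d$. As $d\to\infty$, the probability that $\omega$ has no ghost period tends to $1$ if $m-m_*(d)\to+\infty$, and to $0$ if $m-m_*(d)\to-\infty$.*

By the Corollary and Theorem 3, this is the universality threshold for both random and trained shifts. It does not depend on the sampling range $B$.

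## 5. Examples

**Sine-only features.** Take the layer $\sin kx_i$, $1\le k\le N$, of [5], with $N\ge2$. The empty set is not a fold, and $\sin x_i$ and $\sin2x_i$ never peak together. So every fold splits the neurons of some axis and has order at least $1$. The odd harmonics of $x_1$ form a fold of order $1$, which identifies $x_1=0$ with $x_1=\pi$. Thus fitting $\cos x_1$ costs $\exp\Theta(\varepsilon^{-2}\log\frac1\varepsilon)$, whatever $N$ is.

**The repaired odd grid.** Following Figure 3 of [2], take the frequencies $O\times O$, $(1,0)$ and $(0,1)$, where $O$ is a finite set of odd integers. Then $u=(\pi,\pi)$ is a ghost period, and $S(u)$ consists of the two added neurons.

Every network therefore has $f(x+u)=f(x)$ at some $x$. The image $F=(\cos x_1,\sin x_1,0)$ satisfies $F(x+u)=-F(x)$, so $\sup|f-F|\ge1$.

Suppose $O$ contains three consecutive odd numbers. A ghost period annihilates all but at most two frequencies, hence a full row and a full column of a $3\times3$ subgrid. It thus annihilates $(2,0)$, $(0,2)$ and $(1,1)$, and must equal $u$. By Theorem 3, this layer with trained shifts is universal for grayscale images and not for color.

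For generic shifts $\lambda=2$, so $F$ costs $\exp\Theta(\varepsilon^{-1}\log\frac1\varepsilon)$. Adding the single frequency $(2,1)$ removes the ghost period and makes the cost bounded.

## 6. Conclusions and limitations

Folds decide both what a periodic sinusoidal network can approximate and how large its weights must be. Our results concern a full period, since a smaller domain may avoid the identified points. They also concern representation rather than optimization, and we report no experiments.

The constants in Theorem 2 are not estimated. The defect of the odd grid sits at four points, which is consistent with the good reconstruction shown in [2]. For deeper networks, Theorems 1, 3 and 4 persist whenever the later layers are continuous and universal on the cube. For the cost we prove only a lower bound in that setting (Section A.3).

# Supplementary material

## A. Theoretical analysis

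Let $\mathcal A$ be the ring of complex trigonometric polynomials. It is a Laurent polynomial ring, whose maximal ideals $\mathfrak m_x$ correspond to the points $x$ of $\mathbb T_{\mathbb C}=\mathbb C^d/2\pi\mathbb Z^d$. Put

$$\mathcal B=\mathbb C[D_1,\dots,D_m],\qquad \mathcal C=\{a\in\mathcal A:a\mathcal A\subset\mathcal B\}.$$

Then $\mathcal C$ is an ideal of $\mathcal A$. For a polynomial or trigonometric polynomial $P$, let $[P]$ be the sum of the moduli of its coefficients.

### A.1. Proof of Theorem 1

We use the identity

$$D_j(z+\tfrac u2)-D_j(z-\tfrac u2)=2\cos(\omega_j\cdot z+\varphi_j)\sin(\tfrac12\omega_j\cdot u),\qquad z,u\in\mathbb C^d.\tag{1}$$

For each fold $S$, fix a common peak $z_S$. Let $\Lambda_S$ be the intersection of the lattices generated by $\omega_S$ and by $\omega_{S^c}$. It has rank $\lambda(S)$. Set

$$Z_S=\{x\in\mathbb T_{\mathbb C}:e^{2ik\cdot(x-z_S)}=1\text{ for all }k\in\Lambda_S\}.$$

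**Lemma 1.**

*(a) If $S$ is a fold and $u\in\mathbb R^d\setminus2\pi\mathbb Z^d$ is annihilated modulo $2\pi$ by $\omega_{S^c}$, then $D(z_S+u/2)=D(z_S-u/2)$.*

*(b) If $x\ne y$ in $\mathbb T_{\mathbb C}$ and $D(x)=D(y)$, then $S=S(x-y)$ is a fold and $x\in Z_S$.*

*(c) If the differential of $D$ is not injective at $x\in\mathbb T_{\mathbb C}$, then $x\in Z_S$ for some fold $S$.*

*Proof.* Part (a) is immediate from (1).

For (b), lift the points and write $x=z+u/2$, $y=z-u/2$. By (1), $\cos(\omega_j\cdot z+\varphi_j)=0$ for $j\in S$. The zeros of the cosine are real, so $\operatorname{Re}z$ is a common peak. Since $\omega_{S^c}$ annihilates $u\ne0$, it does not generate $\mathbb Z^d$. Thus $S$ is a fold. For $k\in\Lambda_S$ we have $k\cdot(z-z_S)\in\pi\mathbb Z$ and $k\cdot u\in2\pi\mathbb Z$, so $x\in Z_S$.

For (c), take $S=\{j:\cos(\omega_j\cdot x+\varphi_j)=0\}$. Then $\omega_{S^c}$ has rank less than $d$. The rest follows as in (b), with $z=x$ and $u=0$. ∎

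**Lemma 2.** *Suppose $\omega$ generates $\mathbb Z^d$. For $T\subset\{1,\dots,m\}$, let $E_T=\prod_{j\in T}\cos(\omega_j\cdot x+\varphi_j)$.*

*(a) Each character can be written as $e^{ik\cdot x}=\sum_TP_{k,T}(D)E_T$, with $\deg P_{k,T}=O(|k|)$ and $[P_{k,T}]\le e^{O(|k|)}$.*

*(b) The common zeros of $\mathcal C$ lie in $\bigcup_SZ_S$, the union being over all folds.*

*Proof.* (a) Write $k=\sum n_j\omega_j$ with $\sum|n_j|=O(|k|)$. Up to a constant of modulus one, $e^{ik\cdot x}$ is a product of $\sum|n_j|$ factors $E_{\{j\}}\pm iD_j$. Expand, and substitute $E_{\{j\}}^2=1-D_j^2$. In particular, $\mathcal A$ is a finitely generated $\mathcal B$-module.

(b) Take $x\notin\bigcup Z_S$. Let $\mathfrak n$ be the ideal of $\mathcal B$ generated by the functions $D_j-D_j(x)$.

By Lemma 1(b), $x$ is the only zero of $\mathfrak n\mathcal A$, so $\mathfrak n\mathcal A$ contains a power of $\mathfrak m_x$. By Lemma 1(c), $\mathfrak m_x=\mathfrak n\mathcal A+\mathfrak m_x^2$. Iterating gives $\mathfrak m_x=\mathfrak n\mathcal A$.

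Hence $\mathcal A=\mathbb C+\mathfrak n\mathcal A$, and so $\mathfrak n(\mathcal A/\mathcal B)=\mathcal A/\mathcal B$. Nakayama's lemma gives $a\in1+\mathfrak n$ with $a\mathcal A\subset\mathcal B$. Then $a\in\mathcal C$ and $a(x)=1$. ∎

**Lemma 3.** *Let $P$ be a real polynomial of degree at most $L$, where $L\ge c$ is an integer. Some network of cost at most $[P](\pi L/c)^L$ approximates $P(D)$ uniformly within $[P](\pi c/4L)^L$.*

*Proof.* Put $t=c/2L$ and $s_j=\sin(tD_j)$. Then $|s_j|\le t\le\frac12$ and $D_j=t^{-1}\arcsin s_j$.

The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. So $P(D)$ is a power series in $s$ whose coefficients have absolute sum at most $M=[P](\pi/2t)^L$. Dropping the terms of degree above $2L$ changes it by at most $Mt^{2L}$.

By the product-to-sum formulas, each remaining monomial is an average of functions $\sin(w\cdot D+b)$ with $|w_j|\le2Lt=c$. The resulting cost is at most $M$. ∎

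*Proof of Theorem 1.* Density implies injectivity, and injectivity excludes folds by Lemma 1(a). If there is no fold, then $\omega$ generates $\mathbb Z^d$, because the empty set is not a fold. Lemma 2(b) and the Nullstellensatz then give $1\in\mathcal C$, that is, $\mathcal A=\mathcal B$. Finally, $\mathcal A=\mathcal B$ implies density by Lemma 3 with $L\to\infty$. ∎

For any layer, Lemma 3 and the Stone–Weierstrass theorem also show that

$$\text{the uniform limits of networks are the continuous functions constant on the fibers of }D.\tag{2}$$

### A.2. Proof of Theorem 2

**Bounded cost.** We use two classical results, whose combination is due to Hörmander [16].

- *Lech [14].* Let $I\subset\mathbb C[y_1,\dots,y_m]$ be an ideal with nonempty zero set $X\subset\mathbb C^m$. There are $Q\in I$ and $a>0$ such that $\operatorname{dist}(\xi,Q^{-1}(0))\ge a\operatorname{dist}(\xi,X)$ for all $\xi\in\mathbb R^m$.
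- *Hörmander [15].* If the distance from $\xi$ to the complex zeros of $Q$ tends to infinity as $\xi\to\infty$ in $\mathbb R^m$, then $Q(i\partial)$ has a fundamental solution that is smooth away from the origin.

Assume there is no fold, and let $I=\{Q:Q(D)=0\}$. Since $\mathbb C[y]/I\cong\mathcal A$ by Theorem 1, the zero set of $I$ is $X=D(\mathbb T_{\mathbb C})$. For real $x$ and $\eta$,

$$|\operatorname{Im}D(x+i\eta)|^2=\sum_j\cos^2(\omega_j\cdot x+\varphi_j)\sinh^2(\omega_j\cdot\eta)\ge\sum_j\cos^2(\omega_j\cdot x+\varphi_j)(\omega_j\cdot\eta)^2.$$

The non-peaking frequencies span $\mathbb R^d$ at every $x$. By compactness, the last sum is at least a positive constant times $|\eta|^2$. Hence any subset of $X$ with bounded imaginary part is bounded. It follows that $\operatorname{dist}(\xi,X)\to\infty$ as $\xi\to\infty$ in $\mathbb R^m$.

The two results now give $Q\in I$ and a distribution $G$, smooth away from $0$, with $Q(i\partial)G=\delta_0$. Take $\chi\in C_c^\infty((-c,c)^m)$ equal to $1$ near $0$. Then

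$$\psi=\delta_0-Q(i\partial)(\chi G)$$

is smooth and supported in that cube. Pairing with $e^{iw\cdot D(x)}$ and using $Q(D)=0$ gives $\int\psi(w)e^{iw\cdot D(x)}dw=1$.

Write $F=P(D)$ and put $\psi_F=P(i\partial)\psi$. Integration by parts gives

$$F(x)=\int_{[-c,c]^m}\psi_F(w)\,e^{iw\cdot D(x)}\,dw.$$

The real parts of the Riemann sums are networks. They converge uniformly to $F$, and their costs tend to $\int|\psi_F|$. This proves (a).

**Upper bound in (b).** Since $\lambda\ge1$, the empty set is not a fold, and Lemma 2 applies. For each fold $S$, choose independent $k_{S,1},\dots,k_{S,\lambda}\in\Lambda_S$ and put $t_{S,l}=e^{2ik_{S,l}\cdot(x-z_S)}$. The product of ideals

$$J=\prod_S(1-t_{S,1},\dots,1-t_{S,\lambda})$$

vanishes on $\bigcup Z_S$. By the Nullstellensatz, $J^N\subset\mathcal C$ for some fixed $N$. For an integer $K$, define

$$\Phi_S=\prod_{l=1}^\lambda\Big(\frac1K\sum_{r=0}^{K-1}t_{S,l}^{\,r}\Big),\qquad F_K=F\prod_S(1-\Phi_S)^N.$$

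On $\mathbb T^d$ we have $|\Phi_S|\le1$, and Parseval's identity gives $\|\Phi_S\|_2=K^{-\lambda/2}$. Thus $\|F-F_K\|_2=O(K^{-\lambda/2})$.

Telescoping gives $1-\Phi_S=\sum_l(1-t_{S,l})a_{S,l}$, with $\deg a_{S,l}=O(K)$ and $[a_{S,l}]\le K$. Therefore

$$F_K=\sum_\beta g_\beta a_\beta,\qquad \deg a_\beta=O(K),\quad[a_\beta]\le K^{O(1)},$$

where the $g_\beta$ are finitely many elements of $J^N$, independent of $K$.

Expand each $a_\beta$ by Lemma 2(a). Each product $g_\beta E_T$ is a fixed polynomial in $D$, because $g_\beta\in\mathcal C$. Hence $\operatorname{Re}F_K=P(D)$ for a real polynomial $P$ with $\deg P\le L$ and $[P]\le e^L$, where $L$ is a fixed multiple of $K$.

Lemma 3 gives a network of cost $e^{O(K\log K)}$ within $(e\pi c/4L)^L=o(K^{-\lambda/2})$ of $P(D)$. Taking $K$ to be a large constant times $\varepsilon^{-2/\lambda}$ proves the bound.

**Lower bounds in (b) and (c).** Choose a fold $S$ of order $\lambda$. Let $x_0,y_0=z_S\pm u/2$, as in Lemma 1(a), and assume $F(x_0)\ne F(y_0)$.

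Let $U=\ker\omega_{S^c}\subset\mathbb R^d$ and $E=U+\ker\omega_S$. The space $E$ is rational of codimension $\lambda$, so it projects onto a subtorus $T_E$. Write $E=U\oplus V$ with $V\subset\ker\omega_S$. By (1),

$$D(x_0+v+a)=D(y_0+v-a)\qquad(a\in U,\ v\in V).$$

Let $h=F-P(D)$, where $P$ is any polynomial of degree at most $K$. The values of $h$ at these two points differ by the same amount as those of $F$. That difference is bounded away from zero for $(a,v)$ in a fixed neighborhood of $0$. Integrating over the neighborhood gives

$$\|h(x_0+\cdot)\|_{L^2(T_E)}+\|h(y_0+\cdot)\|_{L^2(T_E)}\ge\delta,$$

with $\delta>0$ independent of $P$ and $K$.

The frequencies of $h$ lie in a box of side $O(K)$. Those that restrict to a given character of $T_E$ lie in an affine space of dimension $\lambda$, so there are $O(K^\lambda)$ of them. By Cauchy–Schwarz within each such class, both norms above are $O(K^{\lambda/2})\|h\|_2$. Consequently

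$$\|F-P(D)\|_2\ge\kappa K^{-\lambda/2}\qquad(\deg P\le K,\ K\ge1)\tag{3}$$

for some $\kappa>0$.

Now let $f$ have cost $R$ and error at most $\varepsilon$. Expand each hidden neuron to order $K$ in $W_i\cdot D$, whose modulus is at most $cm$. Then (3) gives

$$\varepsilon+R\,\frac{(cm)^{K+1}}{(K+1)!}\ge\kappa K^{-\lambda/2}.\tag{4}$$

If $\lambda=0$, letting $K\to\infty$ gives $\varepsilon\ge\kappa$, which is (c). If $\lambda\ge1$, take $K=\lfloor(\kappa/2\varepsilon)^{2/\lambda}\rfloor$. Then $R\ge\varepsilon(K+1)!/(cm)^{K+1}$, and Stirling's formula completes (b). ∎

### A.3. Extension to deeper networks

Allow any fixed number of hidden sine layers, with every row of hidden weights having $\ell^1$ norm at most $c$. Each last-layer neuron is an entire function of $y=D(x)$.

Since $|\sin(s+b)|\le e^{|s|}$ for real $b$, these functions are bounded on the polydisc $|y_j|\le2$ by a constant $M$ independent of the widths. By Cauchy's estimates, their Taylor remainders of order $K$ on $[-1,1]^m$ are at most $M2^{-K}$.

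Thus (4) holds with $RM2^{-K}$ as its second term. Under the hypotheses of Theorem 2(b), the cost is still at least $\exp\Omega(\varepsilon^{-2/\lambda})$.

### A.4. Proof of Theorem 3

Write $\Delta_uF(x)=F(x+u)-F(x)$. Condition (a) suffices by the Corollary, applied to each channel.

**Necessity.** Suppose the networks are dense and $u$ is a ghost period. Put $S=S(u)$ and

$$H=\{h\in\mathbb T^d:\omega_j\cdot h\in\pi\mathbb Z\text{ for all }j\in S\}.$$

For any shifts, the common peaks of $S$ form a coset of $H$. By (1), every network $F$ satisfies

$$\Delta_uF=0\text{ on }x+H\quad\text{for some }x\in\mathbb T^d.\tag{5}$$

By compactness, (5) passes to uniform limits. So it holds for every continuous $F$.

Suppose $k$ of the functionals $F\mapsto\Delta_uF(h)$, $h\in H$, are linearly independent on scalar functions. Let $\mathcal V$ be the space of $\mathbb R^q$-valued trigonometric polynomials up to a large degree. The common kernel $\mathcal V_0\subset\mathcal V$ of these functionals has codimension $kq$. By (5), the smooth translation map $\mathbb T^d\times\mathcal V_0\to\mathcal V$ is onto. Hence $kq\le d$.

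The graph with edges $\{h,h+u\}$, $h\in H$, has vertex set $H\cup(H+u)$ and no loops or isolated vertices. The edges of a spanning forest give independent functionals, and there are at least half as many of them as vertices. Therefore

$$q\,|H\cup(H+u)|\le2d.$$

So $H$ is finite, which means that $|S|=d$ and $|H|=2^d|\det\omega_S|$. Since $2^d\ge2d$, with equality only for $d\le2$, we obtain

$$q=1,\qquad d\le2,\qquad|\det\omega_S|=1,\qquad u\in H=\{0,\pi\}^d.$$

This applies to every ghost period. For $d=1$ it also proves uniqueness.

For $d=2$, change coordinates in $GL_2(\mathbb Z)$ so that $\omega_S$ is the standard basis. Then $u=(\pi,\pi)$. After possibly exchanging the coordinates, a second ghost period would be $v=(\pi,0)$.

The neuron with frequency $(1,0)$ changes sign under both $u$ and $v$. It therefore vanishes wherever $\Delta_uD=0$ or $\Delta_vD=0$. Thus every network, and hence every continuous $F$, admits points $x,x'$ with

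$$x_1\equiv x_1'\pmod\pi,\qquad\Delta_uF=0\text{ on }x+H,\qquad\Delta_vF=0\text{ on }x'+H.$$

Put $s=x_1-\sin^2x_2$ and take $F=F_1+F_2+F_3$, where

$$F_1=\sin s,\qquad F_2=\sin x_2,\qquad F_3=\cos(s+x_2).$$

Then $\Delta_uF=-2(F_1+F_2)$ and $\Delta_vF=-2(F_1+F_3)$. Translation by $(0,\pi)$ fixes $F_1$ and negates $F_2$ and $F_3$. Working modulo $\pi$, we find:

- $F_1=F_2=0$ at $x$, so $x_2\equiv0$ and $x_1\equiv0$.
- $F_1=F_3=0$ at $x'$, so $x_2'\equiv\pi/2$ and $x_1'\equiv1$.

This contradicts $x_1\equiv x_1'$, and (b) follows.

**Sufficiency of (b).** Since $-u$ is also a ghost period, $2u=0$. After relabeling and changing coordinates, $\omega_1,\dots,\omega_d$ is the standard basis and $u=(\pi,\dots,\pi)$. Let $H=\{0,\pi\}^d$.

Take generic shifts, and suppose $D(x)=D(y)$ with $x\neq y$. By Lemma 1(b), $x-y$ is a ghost period, so $y=x+u$. Then $D_1(x)=\dots=D_d(x)=0$, which places $x$ in

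$$X_\varphi=-(\varphi_1,\dots,\varphi_d)+H.$$

The nontrivial fibers are thus finitely many disjoint pairs. Correcting $F$ by bumps with disjoint supports and using (2), we see that its distance from the networks is at most $\max_{X_\varphi}|\Delta_uF|$. Generic shifts are dense, so it suffices to prove (5) for every continuous scalar $F$.

The function $g=\Delta_uF$ satisfies $g(x+u)=-g(x)$. For $d=1$, it has a zero by the intermediate value theorem, which gives (5).

For $d=2$, put $v=(\pi,0)$ and $G(x)=g(x)+ig(x+v)$. Any zero of $G$ gives (5), so suppose there is none. Consider the winding number about $0$ of the loop

$$t\mapsto G(x+(t,t)),\qquad0\le t\le2\pi.$$

It is independent of $x$, by homotopy. It is odd, because $G(x+u)=-G(x)$. But it changes sign from $x$ to $x+v$, because $G(x+v)=i\overline{G(x)}$. This is a contradiction. ∎

### A.5. Proof of Theorem 4

Adding rows cannot create a ghost period. We may therefore assume $|m-m_*|\le\log d$, so that $4d\le m\le4.5d$ for large $d$. Put

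$$\mu=2^{d-m}\binom md.$$

In this range, increasing $m$ by one multiplies $\mu$ by a factor in $[\frac12,\frac23]$. So $\mu\to0$ in the first regime. In the second, $\mu\to\infty$ and $\log\mu=O(\log d)$.

**Estimates for $p=2,3$.** Let $\operatorname{wt}$ count nonzero coordinates. Call a nonzero $a\in\mathbb F_p^d$ *light* if $\operatorname{wt}(a)\le\sqrt d$, and *heavy* otherwise. There are $e^{o(d)}$ light vectors.

For $a\ne0$, each $\omega_j\cdot a$ takes any given value with probability at most $2/3$. By Hoeffding's inequality, for every fixed word $w\in\mathbb F_p^m$,

$$\Pr\big(\operatorname{wt}(w+\omega a)\le d\big)\le e^{-m/72}.\tag{6}$$

The nontrivial Fourier coefficients of one entry modulo $p$ have modulus at most $1/(2B+1)\le1/3$. Fourier inversion in each row therefore gives, uniformly in heavy $a$ and in $w$,

$$\Pr(\omega a=w)=(1+o(1))p^{-m}.\tag{7}$$

For $p=2$ and distinct heavy $a,a'$, it likewise gives

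$$\Pr\big(\omega a=w,\ \omega(a+a')=w'\big)=(1+o(1))\,2^{-m}\Pr\big(\omega(a+a')=w'\big).\tag{8}$$

In both formulas the relative error per row is $O(3^{-\sqrt d})$. For (8), this uses that $\omega_j\cdot(a+a')$ takes each value with probability at least $1/3$.

**Estimates for $p\ge5$.** Over $\mathbb Q$, or modulo $p\ge5$, an entry takes any given value with probability at most $\lceil(2B+1)/5\rceil/(2B+1)\le1/3$. In a subspace of codimension $k$, some $k$ coordinates are determined by the others. Hence, as in [12],

$$\Pr(\text{a row lies in a given subspace of codimension }k)\le3^{-k}.\tag{9}$$

**Lemma 4.** *The probability that $N$ random rows fail to span $\mathbb F_p^d$ for some prime $p\ge5$ is at most $3^{d-N}(1+6Nd^2)$.*

*Proof.* Let $k_t$ and $k_t^p$ be the codimensions of the span of the first $t$ rows over $\mathbb Q$ and over $\mathbb F_p$. Put $\phi(k)=3^k-1$. For $k\ge1$,

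$$3^{-k}\phi(k)+(1-3^{-k})\phi(k-1)=\phi(k)/3.$$

By (9), each new row thus reduces $\phi(k_t)$ and $\phi(k_t^p)$ by a factor of at least $3$ in conditional expectation. In particular, $\mathbb E\phi(k_t)\le3^{d-t}$.

Let $\tau_p$ be the first $t$ with $k_t^p>k_t$. If $\tau_p=t$, then $k_t^p\le k_{t-1}$. All primes with $\tau_p=t$ divide any one nonzero minor of maximal size of the first $t$ rows. Its modulus is at most $(B\sqrt d)^d$, so there are at most $2d^2$ such primes. The probability in question is therefore at most

$$\mathbb E\phi(k_N)+\sum_{t=1}^N\sum_{p\ge5}\mathbb E\big[\phi(k_N^p);\tau_p=t\big]\le3^{d-N}+\sum_{t=1}^N3^{t-N}\cdot2d^2\cdot3^{d-t+1}.\qquad∎$$

**Above the threshold.** If a ghost period exists, some $m-d$ rows fail to generate $\mathbb Z^d$. They then fail to span modulo some prime $p$, so $\operatorname{wt}(\omega a)\le d$ for a nonzero $a\in\mathbb F_p^d$.

For $p=2,3$, light vectors contribute probability $o(1)$ by (6). Since $\sum_{i\le d}\binom mi\le\frac32\binom md$, (7) bounds the contribution of heavy vectors by $O(\mu)$ for $p=2$. For $p=3$ the bound is

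$$O(\mu\,2^m3^{d-m})=O\big(\mu(16/27)^d\big).$$

For $p\ge5$, apply Lemma 4 to each set of $m-d$ rows. The total is

$$O(d^3\mu\,2^{m-d}3^{2d-m})=O\big(d^3\mu(8/9)^d\big).$$

All these contributions tend to zero.

**Below the threshold.** Put $r=\lfloor\log_{16}\mu\rfloor$, $s=d-r$ and $\nu=2^{d-m}\binom ms$. Then $r\to\infty$, $r=O(\log d)$, and $\nu\ge4^{-r}\mu\ge\sqrt\mu$ for large $d$.

Let $Y$ count the heavy $a\in\mathbb F_2^d$ with $\operatorname{wt}(\omega a)=s$. By (7), $\mathbb EY=(1+o(1))\nu$. In $\mathbb EY^2$:

- the diagonal contributes $\mathbb EY$;
- pairs with heavy sum contribute at most $(1+o(1))\nu^2$, by (7) and (8);
- pairs with light sum contribute at most $\nu e^{o(d)-m/72}$, by (6) and (8).

By Chebyshev's inequality, $Y\ge\nu/2$ with probability tending to one.

Condition on $\omega a=w$, where $w$ has weight $s$. The rows remain independent, and each is conditioned on an event of probability at least $1/3$. By (9), the $s$ rows in the support of $w$ are linearly dependent over $\mathbb Q$ with probability at most

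$$3\sum_{i=0}^{s-1}3^{i-d}\le2\cdot3^{-r}=o(1).$$

So the expected number of vectors counted by $Y$ whose support rows are dependent is $o(\nu)$. By Markov's inequality, with probability tending to one some counted vector $a$ has independent support rows. These rows are exactly $\omega_{S(\pi a)}$, so $\pi a$ is a ghost period. ∎
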